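\documentclass[10pt,letterpaper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\sfree}{S_{\mathrm{free}}}
\newcommand{\Err}{\mathcal{E}}

\title{Beyond the planar limit:\\ Exact radiation entropy in the generalized Page model}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Wang showed that in the planar limit of the Penington-Shenker-Stanford-Yang (PSSY) model, the spectrum of the Hawking radiation is a free multiplicative convolution. We remove the planar approximation from the associated Gaussian matrix model, in which the bulk radiation state $R$ and the black hole state $B$ have arbitrary but fixed discrete spectra. We sum over all replica permutations, continue the result to non-integer replica number, and obtain an exact formula for the average von Neumann entropy. It extends Page's formula to non-flat spectra on both sides, and it has the form of an island formula with the minimum taken inside an expectation value. We then prove that the free convolution formula gives this entropy with an error of at most $\frac7{12}\min\{\tr R^3,\tr B^3\}$. The bound holds in all dimensions and for all pairs of spectra, including at the Page transition, and its order cannot be improved. The key step is an inequality between the mean Gram-Schmidt distances of complex Gaussian vectors and the $S$-transform.
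\end{abstract}

\section{Introduction}\label{sec:intro}

The island formula computes the entropy of Hawking radiation as the smaller of two generalized entropies \cite{penington,aemm,ammz}, and thereby reproduces the Page curve \cite{page}. When the entanglement spectrum of the bulk state is far from flat, neither candidate surface dominates, and the formula can fail at leading order \cite{ap}. For the PSSY model \cite{pssy}, Wang \cite{wang} found its replacement. The planar replica geometries are indexed by non-crossing partitions, and their sum is a free multiplicative convolution of the matter spectrum with a distribution built from the black hole spectrum.

The free convolution formula is itself an approximation, since it omits every geometry with a crossing. As noted in \cite{wang}, the omitted terms were not under control. For nearly flat spectra, one expects them to be suppressed by powers of the dimension. But the formula is most needed when the eigenvalues are spread over many scales, and then there is no single dimension to expand in. Moreover, estimates on a fixed number of moments do not control the von Neumann entropy, which is sensitive to the small eigenvalues. In this work we compute the entropy with all crossings included, and we find out how large their effect can be.

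\subsection{Problem: The non-planar geometries}\label{sec:problem}

Let $R$ be a density matrix of rank $k$ describing the bulk radiation, and let $B$ be a density matrix of rank $N$ describing the black hole. We restrict both to their supports and write their eigenvalues as $r_i$ and $b_j$. In the generalized Page model of \cite{wang}, the radiation state in the fundamental description is
\begin{equation}\label{eq:model}
\tilde R=\sqrt R\,CBC^*\sqrt R\ ,
\end{equation}
where $C$ is a $k\times N$ matrix of independent standard complex Gaussians. This is the matrix description of the PSSY model at a fixed boundary Hamiltonian, with $b_j$ the normalized Boltzmann-type weights of its levels \cite{pssy,wang}. It is also a random tensor network with one tensor and two non-flat links. By Wick's theorem,
\begin{equation}\label{eq:wick}
\E\tr\tilde R^n=\sum_{\pi\in\mathfrak S_n}\ \prod_{V\in\pi}\tr B^{|V|}\prod_{\bar V\in\pi^{-1}\eta}\tr R^{|\bar V|}\ ,
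\end{equation}
where $\eta$ is the long cycle and the products run over cycles. The cycles of $\pi$ are the replica wormholes, and those of $\pi^{-1}\eta$ are the index loops on the branes. The entropy computed by the replica trick is
\begin{equation}
\bar S:=-\partial_s\log\E\tr\tilde R^s\big|_{s=1}=-\E\tr\tilde R\log\tilde R\ .
\end{equation}
The matrix $\tilde R$ is normalized only on average. We therefore also consider the entropy of the normalized state, with each sample weighted by its norm,
\begin{equation}
\hat S:=\E\big[\tr\tilde R\cdot S(\tilde R/\tr\tilde R)\big]\ .
\end{equation}
This is the average entanglement entropy in the Scrooge ensemble \cite{jrw} of $R\otimes B$. For flat spectra it is the Haar average studied by Page.

Keeping only the non-crossing permutations in \eqref{eq:wick} gives the main result of \cite{wang},
\begin{equation}\label{eq:free}
\nu_{\tilde r}=\nu_r\boxtimes\mu_{\nu_b}\ ,\qquad \sfree:=\log k-\int x\log x\ \nu_{\tilde r}(\dd x)\ .
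\end{equation}
Here $\nu_r=\frac1k\sum_i\delta_{kr_i}$, and $\mu_{\nu_b}$ is the free compound Poisson distribution with free cumulants $k^{n-1}\tr B^n$. We would like to compute $\bar S$, and to bound $\bar S-\sfree$ without any assumption on the spectra.

Throughout, the black hole spectrum is held fixed, so that $\nu_b=\sum_j\delta_{b_j}$. It may have infinitely many levels (Appendix~\ref{app:infinite}). In JT gravity, handles make this spectrum random. Our results then apply to each realization. We do not estimate the separate effect of replacing the discrete spectrum by the smooth disk density of states.

\subsection{Solution: Gaussian pivots}\label{sec:solution}

The $S$-transform turns the planar sum into a product. The full sum also factorizes, in terms of the following variables. Let $X$ be a positive semidefinite matrix and let $g_0,g_1,\dots$ be independent standard complex Gaussian vectors. The \emph{pivots} of $X$ and their means are
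\begin{equation}\label{eq:pivot}
D_l(X):=\operatorname{dist}\Big(\sqrt Xg_l\,,\ \operatorname{span}\{\sqrt Xg_0,\dots,\sqrt Xg_{l-1}\}\Big)^2,\qquad T_l(X):=\E D_l(X)\ .
\end{equation}
We also set $\Lambda(X):=\E[D_0(X)\log D_0(X)]$. For a density matrix $X$ and $l\ge1$, these are one-dimensional integrals (Section~\ref{sec:pivots}),
\begin{equation}\label{eq:integrals}
T_l(X)=l\int_0^\infty\frac{\sum_{j>l}e_j(X)\,t^j}{\det(1+tX)}\,\frac{\dd t}{t^2}\ ,\qquad
\Lambda(X)=\int_0^\infty\Big(\frac1{\det(1+tX)}-e^{-t}\Big)\frac{\dd t}{t^2}\ ,
\end{equation}
where $e_j(X)$ is the $j$-th elementary symmetric polynomial of the eigenvalues.

\begin{thm}[Exact convolution formula]\label{thm:exact}
Let $R$ and $B$ be any density matrices in \eqref{eq:model}. For $\operatorname{Re}s>0$,
\begin{equation}\label{eq:moments}
\E\tr\tilde R^s=\sum_{l=0}^{k-1}c_l(s)\ \E D_l(R)^s\ \E D_l(B)^s\ ,\qquad c_l(s):=\frac1{\Gamma(1+s)}\prod_{i=1}^l\Big(1-\frac si\Big)\ .
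\end{equation}
With $\gamma$ denoting Euler's constant, the entropies are
\begin{equation}\label{eq:exact}
\bar S=1-\gamma-\Lambda(R)-\Lambda(B)+\sum_{l=1}^{k-1}\frac{T_l(R)\,T_l(B)}l\ ,\qquad \hat S=\bar S+\Lambda(R\otimes B)\ .
\end{equation}
\end{thm}

The sum in \eqref{eq:exact} is the expected minimum of two independent random variables, one for each candidate surface. This gives the exact error of the island formula (Corollary~\ref{cor:island}). Our main result concerns the error of the free convolution formula.

\begin{thm}[Error of the planar limit]\label{thm:main}
Let $R$ and $B$ be any density matrices in \eqref{eq:model}, and put
\begin{equation}
\varepsilon:=\min\{\tr R^3,\tr B^3\}=e^{-2\max\{S_3(R),S_3(B)\}}\ .
\end{equation}
Then
\begin{equation}\label{eq:main}
-\tfrac5{12}\,\varepsilon\ \le\ \bar S-\sfree\ \le\ \tfrac7{12}\,\varepsilon\ ,\qquad\quad
\big|\hat S-\sfree-\tfrac12\tr R^2\,\tr B^2\big|\le\tfrac34\,\varepsilon\ .
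\end{equation}
\end{thm}

Only one of the two systems needs to be large. The error in $\bar S$ is below $e^{-2S_3(B)}$ along the entire Page curve, whatever processing has been applied to the radiation. The next theorem shows that this is the right order.

\begin{thm}[Leading non-planar correction]\label{thm:sharp}
Fix $k$. As the largest eigenvalue $\|B\|$ tends to zero, uniformly over density matrices $R$ of rank $k$,
\begin{equation}\label{eq:sharp}
\bar S-\sfree=\tfrac16\tr B^3-\tfrac1{12}(\tr B^2)^2+O_k\big(\|B\|\tr B^3\big)\ .
\end{equation}
\end{thm}

The Cauchy-Schwarz inequality gives $(\tr B^2)^2\le\tr B^3$. So in this regime the error is at least $(\frac1{12}-o(1))\varepsilon$ for every shape of the two spectra. For flat spectra it is asymptotic to $\varepsilon/12$ also at the transition $k=N$ (Section~\ref{sec:checks}).

The proof of Theorem~\ref{thm:main} uses no genus expansion. We write $\sfree$ as an integral of the same form as the sum in \eqref{eq:exact}, with $T_l(X)$ replaced by a reciprocal $S$-transform $u_X(l)$. We then prove that $T_l(X)\le u_X(l)$ for every spectrum. Because the differences all have one sign, exact sum rules are enough to control them. What remains is the error of the trapezoidal rule.

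\bigskip
\noindent\textbf{Notations}

\medskip
Logarithms are natural, $S$ is the von Neumann entropy and $S_\alpha$ is the R\'enyi entropy. We write $H_l=1+\frac12+\dots+\frac1l$ with $H_0=0$, and $x_+=\max\{x,0\}$. A standard complex Gaussian has $\E|g|^2=1$. We abbreviate $\beta_n:=\tr B^n$. Constants in $O_k(\cdot)$ depend only on $k$.

\bigskip
\noindent\textbf{Related works}

\medskip
Besides \cite{wang}, the closest work is that of Cheng, Lancien, Penington, Walter and Witteveen \cite{cheng} on random tensor networks with two minimal cuts. They prove weak convergence to the free convolution when the rescaled moments of the link spectra converge. For broad spectra that obey a hypothesis of central limit type, they express the limiting spectrum through the minimum of two independent modular energies, and they obtain the entropy up to a logarithmic error. In gravity, the corresponding diagonal approximation was proposed in \cite{mww} and derived up to $O(\log G_N)$ in \cite{ap,pr}. These works cover more general networks and states than \eqref{eq:model}. For this model, our results need no limit or regularity hypothesis, and they replace the logarithmic error by an identity and a sharp bound.

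In random matrix theory, \eqref{eq:model} is a doubly correlated Wishart matrix. Exact expressions for its eigenvalue density were found by character expansions \cite{sm} and by supersymmetry \cite{wwg}. Hachem, Khorunzhiy, Loubaton, Najim and Pastur \cite{hklnp} showed that the planar value of $\E\log\det(1+tk\tilde R)$ has error $O(1/k)$, for fixed $t$, comparable dimensions and bounded rescaled spectra. To our knowledge, neither \eqref{eq:exact} nor a bound like \eqref{eq:main} has appeared before.

Several of our tools are known. The multiplicativity of pivots is the device behind the computation of Lyapunov exponents of Gaussian products \cite{newman,forrester}, and it is a form of the product rule for spherical transforms \cite{kk}. Lemma~\ref{lem:gsc} is due to Gao, Smith and Clark \cite{gsc}. The quantity $1-\gamma-\Lambda(X)$ is the subentropy of Jozsa, Robb and Wootters \cite{jrw}, and the one-matrix identity \eqref{eq:SX} is implicit in the work of Nichols and Wootters \cite{nw}. Lemma~\ref{lem:free} is in the spirit of the moment formulas of Haagerup and M\"oller \cite{hm}.

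Finally, $T_l(X)$ is the mean error of a randomized rank-$l$ approximation of $X$. Derezi\'nski, Liang, Liao and Mahoney \cite{dllm} proved that its real analogue is close to $u_X(l)$ when $l$ is a fixed fraction of a large stable rank $\tr X/\|X\|$. Proposition~\ref{prop:key} is instead a one-sided inequality for all $l$ and $X$. The first step of its proof was suggested by the comparison of Pareto and Sampford sampling in survey statistics \cite{btl}.

\section{A primer on pivots and \texorpdfstring{$S$}{S}-transforms}\label{sec:primer}

In this section $X$ is positive semidefinite, with positive eigenvalues $x_1,\dots,x_n$.

\subsection{The distribution of a pivot}\label{sec:pivots}

Almost surely, $D_l(X)>0$ for $l<n$ and $D_l(X)=0$ for $l\ge n$. Since $D_l\le\|\sqrt Xg_l\|^2$, we have $0\le T_l(X)\le\tr X$. The pivot $D_0$ is a sum of independent exponential variables with means $x_i$. Its $j$-th classical cumulant is therefore $(j-1)!\,\tr X^j$, and $\E e^{-tD_0}=1/\det(1+tX)$. The identity
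\begin{equation}
x\log x=\int_0^\infty\big(e^{-tx}-1+x(1-e^{-t})\big)\frac{\dd t}{t^2}
\end{equation}
now gives the formula for $\Lambda$ in \eqref{eq:integrals}. For a density matrix, $D_0$ is a convex combination of standard exponentials, so Jensen's inequality gives $0\le\Lambda(X)\le1-\gamma$.

To describe the other pivots, fix $t>0$ and let $K_t$ be a sum of independent Bernoulli variables with success probabilities $p_i(t):=tx_i/(1+tx_i)$. Thus
\begin{equation}
\Prob(K_t=j)=\frac{e_j(X)\,t^j}{\det(1+tX)}\ ,\qquad M_X(t):=\E K_t=\tr\frac{tX}{1+tX}\ .
\end{equation}
A superscript $(i)$ or $(ij)$ will mean that the corresponding eigenvalues are left out.

\begin{lem}[Gao-Smith-Clark \cite{gsc}]\label{lem:gsc}
Let $l\ge0$, and let $\theta_{l+1}$ have density $x^le^{-x}/l!$ on $(0,\infty)$ and be independent of $D_l(X)$. For every $t>0$,
\begin{equation}\label{eq:gsc}
\Prob\big(\theta_{l+1}\le tD_l(X)\big)=\Prob(K_t>l)\ .
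\end{equation}
\end{lem}

We include a proof in Appendix~\ref{app:gsc}. Integrating \eqref{eq:gsc} against $\dd t/t^2$ and using $\E\theta_{l+1}^{-1}=1/l$, we get
\begin{equation}\label{eq:Tl}
T_l(X)=l\int_0^\infty\Prob(K_t>l)\,\frac{\dd t}{t^2}\ ,\qquad l\ge1\ ,
\end{equation}
which is the first formula in \eqref{eq:integrals}.

\subsection{Entropies from pivots}

\begin{lem}\label{lem:trace}
For $\operatorname{Re}s>0$ we have $\tr X^s=\sum_{l\ge0}c_l(s)\,\E D_l(X)^s$. If $X$ is a density matrix, then
\begin{equation}\label{eq:SX}
S(X)=1-\gamma-\Lambda(X)+\sum_{l\ge1}\frac{T_l(X)}l\ .
\end{equation}
\end{lem}

\begin{proof}
Summing \eqref{eq:gsc} over $l$ gives $M_X(t)=\sum_l\Prob(\theta_{l+1}\le tD_l)$. For $0<s<1$, integrate this against $t^{-s-1}\dd t$ to obtain
\begin{equation}
\Gamma(s)\Gamma(1-s)\tr X^s=\sum_{l=0}^{n-1}\frac{\Gamma(l+1-s)}{s\ l!}\,\E D_l^s\ .
\end{equation}
This is the first claim for $0<s<1$, and both sides of that claim are analytic on $\operatorname{Re}s>0$. Now differentiate at $s=1$, using
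\begin{equation}\label{eq:cl}
c_0(1)=1,\quad c_0'(1)=-(1-\gamma),\qquad c_l(1)=0,\quad c_l'(1)=-1/l\quad(l\ge1)\ .
\end{equation}
This gives \eqref{eq:SX}.
\end{proof}

\subsection{The free profile}

Let $X$ be a density matrix. The function $M_X$ is an increasing bijection from $[0,\infty)$ to $[0,n)$. We define the \emph{free profile} of $X$ by
\begin{equation}\label{eq:profile}
u_X(m):=\tr\frac X{1+tX}\quad\text{at }t=M_X^{-1}(m)\ ,
\end{equation}
and $u_X(m):=0$ for $m\ge n$. It is continuous and non-increasing, with $u_X(0)=1$, and it equals $m/M_X^{-1}(m)$ on $(0,n)$.

\begin{lem}\label{lem:free}
We have
\begin{equation}\label{eq:freeentropy}
S(X)=\int_0^\infty\big(u_X(m)-(1-m)_+\big)\frac{\dd m}m\ ,\qquad
\sfree=\int_0^\infty\big(u_R(m)u_B(m)-(1-m)_+\big)\frac{\dd m}m\ .
\end{equation}
\end{lem}

\begin{proof}
Let $\sigma$ be a finite positive measure with compact support in $[0,\infty)$ and $\int x\,\sigma(\dd x)=1$. Put $M_\sigma(t)=\int\frac{tx}{1+tx}\sigma(\dd x)$. Since $-x\log x=\int_0^\infty(\frac{tx}{1+tx}-\frac{tx}{1+t})\,\dd t/t^2$,
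\begin{equation}\label{eq:layer}
-\int x\log x\ \sigma(\dd x)=\int_0^\infty\Big(M_\sigma(t)-\frac t{1+t}\Big)\frac{\dd t}{t^2}
=\int_0^\infty\Big(\frac1{M_\sigma^{-1}(m)}-\frac{(1-m)_+}m\Big)\dd m\ ,
\end{equation}
with $1/M_\sigma^{-1}:=0$ outside the range of $M_\sigma$. The second equality is Fubini's theorem for the region between the two graphs, which has finite measure under $\dd m\,\dd t/t^2$. Taking $\sigma=\sum_i\delta_{x_i}$ proves the first formula.

For a compactly supported probability measure $\nu$ on $[0,\infty)$ with positive mean, let $\chi_\nu$ be the inverse near zero of $z\mapsto\int\frac{zx}{1-zx}\nu(\dd x)$. The $S$-transform $\mathcal S_\nu(y)=\frac{1+y}y\chi_\nu(y)$ is multiplicative under $\boxtimes$, and $y\mathcal S_\nu(y)$ is the inverse of the free cumulant series $\sum_{j\ge1}\kappa_j(\nu)z^j$ \cite{voiculescu,ns}. For $\mu_{\nu_b}$, this series equals $-M_B(t)/k$ at $z=-t/k$. Hence, for small $m>0$,
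\begin{equation}
\mathcal S_{\mu_{\nu_b}}\Big(-\frac mk\Big)=\frac1{u_B(m)}\ ,\qquad
\chi_{\nu_r}\Big(-\frac mk\Big)=-\frac m{k\,u_R(m)}\ ,\qquad
\chi_{\nu_{\tilde r}}\Big(-\frac mk\Big)=-\frac m{k\,u_R(m)u_B(m)}\ .
\end{equation}
Let $\sigma$ be $k$ times the image of $\nu_{\tilde r}$ under $x\mapsto x/k$, so that $\sfree=-\int x\log x\,\sigma(\dd x)$. The last equation says that $M_\sigma\big(m/(u_R(m)u_B(m))\big)=m$. By real analyticity this holds for $0<m<\min\{k,N\}$, and on that interval the argument of $M_\sigma$ increases from $0$ to $\infty$. Thus $1/M_\sigma^{-1}(m)=u_R(m)u_B(m)/m$ for all $m>0$, and \eqref{eq:layer} gives the second formula.
\end{proof}

\section{Results}\label{sec:results}

We first prove the exact formula and interpret it. We then compare the mean pivots with the free profile, and use the comparison to prove Theorems~\ref{thm:main} and~\ref{thm:sharp}.

\subsection{Summing all replica permutations}

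\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Take $g_0,\dots,g_{k-1}\in\mathbb C^k$ independent of $C$. The vectors $\sqrt{\tilde R}\,g_l$ have the same Gram matrix as the vectors $\sqrt BC^*\sqrt Rg_l$, so we may compute $D_l(\tilde R)$ from the latter. The Gram-Schmidt procedure gives orthonormal vectors $o_0,\dots,o_{k-1}$ with
\begin{equation}
\sqrt Rg_l\in\sqrt{D_l(R)}\,o_l+\operatorname{span}\{o_0,\dots,o_{l-1}\}\ .
\end{equation}
Conditionally on the $g_l$, the vectors $g_l':=C^*o_l$ are independent standard complex Gaussians in $\mathbb C^N$. They are therefore independent of the $g_l$. Applying $\sqrt BC^*$ to the display shows that
\begin{equation}\label{eq:product}
D_l(\tilde R)=D_l(R)\,D_l(B)\ ,
\end{equation}
where $D_l(B)$ is built from the $g_l'$, so the two factors are independent.

Apply Lemma~\ref{lem:trace} to $\tilde R$ at fixed $C$, average over $C$, and use \eqref{eq:product}. This proves \eqref{eq:moments}. Differentiating at $s=1$ with \eqref{eq:cl} gives the formula for $\bar S$. Finally,
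\begin{equation}
\tr\tilde R\cdot S(\tilde R/\tr\tilde R)=-\tr\tilde R\log\tilde R+(\tr\tilde R)\log(\tr\tilde R)\ ,
\end{equation}
and $\tr\tilde R=\sum_{i,j}r_ib_j|C_{ij}|^2$ has the distribution of $D_0(R\otimes B)$. This gives the formula for $\hat S$.
\end{proof}

\subsection{An exact island formula}

Choose a level $i$ of $R$ with probability $r_i$. Perturb all the modular energies $-\log r_1,\dots,-\log r_k$ by independent logistic variables, with distribution function $1/(1+e^{-x})$. Let $I$ be the number of perturbed levels that lie below the chosen one. Define $J$ from $B$ in the same way, independently of $I$.

\begin{cor}\label{cor:island}
For any density matrices $R$ and $B$ in \eqref{eq:model}, we have $S(R)=\E H_I+1-\gamma-\Lambda(R)$, and similarly for $B$, while
\begin{equation}\label{eq:island}
\bar S=\E\min\{H_I,H_J\}+1-\gamma-\Lambda(R)-\Lambda(B)\ .
\end{equation}
Consequently the island formula overestimates $\bar S$ by exactly
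\begin{equation}\label{eq:deficit}
\min\{S(R),S(B)\}-\bar S=\min\big\{\E(H_I-H_J)_++\Lambda(B)\,,\ \E(H_J-H_I)_++\Lambda(R)\big\}\ .
\end{equation}
\end{cor}

\begin{proof}
By \eqref{eq:SX} and \eqref{eq:exact}, it suffices to show that $\Prob(I\ge l)=T_l(R)$ for $l\ge1$. The $i$-th perturbed level lies below $\log t$ with probability $p_i(t)$, and $r_ip_i'=p_i^2/t^2$. Hence
\begin{equation}
\Prob(I\ge l)=\int_0^\infty\sum_ip_i^2\,\Prob(K_t^{(i)}\ge l)\,\frac{\dd t}{t^2}\ .
\end{equation}
Put $\phi(t)=\E(K_t-l)_+$. Then
\begin{equation}
\sum_ip_i\Prob(K_t^{(i)}\ge l)=\E[K_t\mathbf 1_{K_t>l}]=l\,\Prob(K_t>l)+\phi\ ,\qquad
\sum_ip_i(1-p_i)\Prob(K_t^{(i)}\ge l)=t\phi'\ .
\end{equation}
The integrand is therefore $l\,\Prob(K_t>l)/t^2-(\phi/t)'$. Since $\phi$ is bounded and is $O(t^2)$ at zero, the claim follows from \eqref{eq:Tl}.
\end{proof}

The variables $H_I$ and $H_J$ play the role of fluctuating generalized entropies of the two surfaces. Since $0\le\Lambda\le1-\gamma$, the island formula is correct up to $O(1)$ if and only if one of the two mean excesses in \eqref{eq:deficit} is $O(1)$.

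\subsection{The free profile bounds the mean pivots}\label{sec:key}

\begin{prop}\label{prop:key}
For every density matrix $X$ and every integer $l\ge1$,
\begin{equation}
\delta_l(X):=u_X(l)-T_l(X)\ \ge\ 0\ .
\end{equation}
\end{prop}

\begin{proof}
Both terms vanish if $l$ is at least the rank $n$ of $X$, so let $l<n$. Put $a=M_X^{-1}(l)$. In this proof, $x_1\le\dots\le x_n$ are the positive eigenvalues of $aX$, and $e_j$ and $K_t$ refer to $aX$. Write
\begin{equation}
P(t)=\prod_j(1+tx_j),\qquad p_j=\frac{x_j}{1+x_j},\qquad w_j=p_j(1-p_j),\qquad K=K_1\ .
\end{equation}
By the choice of $a$, we have $\E K=\sum_jp_j=l$ and $T_l(aX)/l=T_l(X)/u_X(l)$.

\emph{Step 1: an exact formula for $\delta_l$.} By Lemma~\ref{lem:gsc}, the variable $\theta_{l+1}/D_l(aX)$ has density
\begin{equation}\label{eq:density}
\partial_t\Prob(K_t>l)=\sum_j\frac{x_j}{(1+tx_j)^2}\Prob(K_t^{(j)}=l)=\sum_j\frac{x_j\,e_l^{(j)}\,t^l}{(1+tx_j)P(t)}\ .
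\end{equation}
Let $\rho(\dd t)=t^{l-1}\dd t/P(t)$, which is a finite measure on $(0,\infty)$, and let $q_j=\int\rho(\dd t)/(1+tx_j)$. Integrating $1/t$ against \eqref{eq:density} gives $T_l(aX)/l=\sum_jx_jq_je_l^{(j)}$. The same density with $l-1$ in place of $l$ has total mass $1=\sum_jx_jq_je_{l-1}^{(j)}$. Define
\begin{equation}
d_j:=\Prob(K^{(j)}=l)-\Prob(K^{(j)}=l-1)\ ,\qquad \zeta_j:=\int\frac{t-1}{1+p_j(t-1)}\,\rho(\dd t)\ .
\end{equation}
We have $x_j(e_l^{(j)}-e_{l-1}^{(j)})=P(1)\,p_jd_j$. From $1+tx_j=(1+x_j)(1+p_j(t-1))$ we also get $q_j=(1-p_j)(|\rho|-p_j\zeta_j)$, where $|\rho|$ is the total mass. Therefore
\begin{equation}\label{eq:step}
\frac{T_l(aX)}l-1=P(1)\sum_jw_jd_j\big(|\rho|-p_j\zeta_j\big)\ .
\end{equation}
Both $d$ and $\zeta$ have mean zero with respect to the weights $w$:
\begin{equation}\label{eq:meanzero}
\begin{aligned}
\sum_jw_jd_j&=-\E\big[(K-\E K)\mathbf 1_{K=l}\big]=0\ ,\\
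\sum_jw_j\zeta_j&=\int\big(M_{aX}(t)-l\big)\rho(\dd t)=-\int_0^\infty\partial_t\Big(\frac{t^l}{P(t)}\Big)\dd t=0\ .
\end{aligned}
\end{equation}
The first line follows by writing $K-\E K$ as a sum of centered Bernoulli variables. The second uses $\frac{w_j(t-1)}{1+p_j(t-1)}=\frac{tx_j}{1+tx_j}-p_j$ and $1\le l<n$. With $y_j:=p_jd_j$, equation \eqref{eq:step} becomes
\begin{equation}\label{eq:delta}
\delta_l(X)=u_X(l)\,P(1)\sum_jw_j\zeta_jy_j\ .
\end{equation}

\emph{Step 2: the sign.} The sequence $\zeta_j$ is non-increasing, because $z/(1+pz)$ is non-increasing in $p$. We claim that
\begin{equation}\label{eq:crossing}
y_j<0\ \text{ and }\ i>j\quad\Longrightarrow\quad y_i\le y_j\ .
\end{equation}
Let $f$ be the probability mass function of $K^{(ij)}$. Since $y_j=\Prob(K^{(j)}=l)-\Prob(K=l)$,
\begin{equation}\label{eq:dj}
\begin{aligned}
y_i-y_j&=(p_i-p_j)\big(f(l)-f(l-1)\big)\ ,\\
d_j&=(1-p_i)\big(f(l)-f(l-1)\big)+p_i\big(f(l-1)-f(l-2)\big)\ .
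\end{aligned}
\end{equation}
A sum of independent Bernoulli variables has a log-concave, hence unimodal, distribution. So $f(l)>f(l-1)$ would force $f(l-1)\ge f(l-2)$, and then $d_j>0$. Thus $y_j<0$ implies $f(l)\le f(l-1)$, which proves \eqref{eq:crossing}.

If all $d_j$ vanish, we are done. Otherwise they take both signs, by \eqref{eq:meanzero}. By \eqref{eq:crossing} there is an index $j_0$ such that $d_j<0$ exactly when $j\ge j_0$. It follows that
\begin{equation}
\bar y:=\frac{\sum_jw_jy_j}{\sum_jw_j}=\frac{\sum_jw_j(p_j-p_{j_0})d_j}{\sum_jw_j}\le0\ .
\end{equation}
The $y_j$ are not all equal, so by \eqref{eq:crossing} again there is an index $j_1$ such that $y_j<\bar y$ exactly when $j\ge j_1$. Using \eqref{eq:meanzero} once more,
\begin{equation}
\sum_jw_j\zeta_jy_j=\sum_jw_j(\zeta_j-\zeta_{j_1})(y_j-\bar y)\ .
\end{equation}
Every term on the right is non-negative.
\end{proof}

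\subsection{Sum rules and the shape of the free profile}

The next lemma supplies two exact relations between the mean pivots and the free profile.

\begin{lem}\label{lem:sumrules}
For every density matrix $X$,
\begin{equation}\label{eq:sumrules}
\sum_{l\ge1}T_l(X)=\int_0^\infty u_X(m)\,\dd m-\frac12\ ,\qquad
\sum_{l\ge1}l\,T_l(X)=\int_0^\infty m\,u_X(m)\,\dd m-\frac16\ .
\end{equation}
\end{lem}

\begin{proof}
Write $M=M_X(t)$ and $s_j=\sum_ip_i(t)^j$. Since $u_X(m)/m=\int\mathbf 1_{M(t)>m}\,\dd t/t^2$, the two integrals in \eqref{eq:sumrules} equal $\int\frac12M^2\,\dd t/t^2$ and $\int\frac13M^3\,\dd t/t^2$. By \eqref{eq:Tl}, the two sums are the integrals against $\dd t/t^2$ of
\begin{equation}
\E\sum_{l<K_t}l=\tfrac12(M^2-s_2)\ ,\qquad
\E\sum_{l<K_t}l^2=\tfrac13(M^3-3Ms_2+2s_3)+\tfrac12(M^2-s_2)\ .
\end{equation}
Here the brackets are the second and third factorial moments of $K_t$. Direct integration gives $\int s_2\,\dd t/t^2=1$ and $\int s_3\,\dd t/t^2=\frac12$. Finally, $tM'=M-s_2$ implies $(\frac12M^2-Ms_2)/t^2=\partial_t\big(M^2/(2t)\big)$, which integrates to zero.
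\end{proof}

We also need to know how the profile bends. For the black hole state, define
\begin{equation}\label{eq:h}
h(m):=\beta_2-\frac{1-u_B(m)}m\quad(m>0)\ ,\qquad h(0):=0\ .
\end{equation}
If $f'$ has bounded variation, $\dd f'$ denotes its Stieltjes measure on $(0,\infty)$.

\begin{lem}\label{lem:shape}
For every density matrix $X$, the profile $u_X$ is convex and $\int m\,\dd u_X'(m)=1$. The function $h$ is continuous and piecewise smooth, with
\begin{equation}
0\le h'\le\beta_3\ ,\qquad 0\le h(m)\le\beta_3m\ .
\end{equation}
Moreover, $h'$ has bounded variation, and the positive part $(\dd h')_+$ has total mass at most $\beta_2^2\le\beta_3$.
\end{lem}

\begin{proof}
Put $f_i=1/(1+tx_i)$ and $A_{pq}(t)=\sum_ix_i^pf_i^q$. Then $\partial_t\log A_{pq}=-q\,\alpha_{pq}$, where $\alpha_{pq}$ is the mean of $x_if_i$ under the weights $x_i^pf_i^q$. The quantities $1/f_i$, $x_if_i$ and $x_i$ all increase with $x_i$. Reweighting by an increasing function cannot lower the mean of an increasing function, so
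\begin{equation}
\alpha_{12}\le\alpha_{11}\le\alpha_{22}\le\alpha_{32}\ .
\end{equation}
Taking logarithmic derivatives, we see that the three functions
\begin{equation}\label{eq:PhiPsi}
\frac{A_{22}}{A_{12}}\ ,\qquad \Phi:=\frac{A_{32}}{A_{11}^2}\ ,\qquad \Psi:=\frac{A_{22}^2}{A_{11}^2A_{12}}
\end{equation}
are non-increasing in $t$, and hence in $m=tA_{11}$.

We have $u_X=A_{11}$ and $\dd m/\dd t=A_{12}$, so $u_X'=-A_{22}/A_{12}$ below the rank of $X$. Above the rank, $u_X'=0$. Thus $u_X$ is convex, and integration by parts gives $\int m\,\dd u_X'=u_X(0)=1$.

Now let $X=B$. Since $u_B'(0)=-\beta_2$, the function $h$ is continuous at zero. From $tx_if_i=1-f_i$ we get $tA_{22}=A_{11}-A_{12}$ and $t^2A_{32}=1-2A_{11}+A_{12}$. For $0<m<N$ these give
\begin{equation}
m^2h'=1-u_B+mu_B'=1-\frac{A_{11}^2}{A_{12}}=m^2(\Phi-\Psi)\ .
\end{equation}
This is non-negative by the Cauchy-Schwarz inequality. As $m\uparrow N$, we have $m^2\Phi=t^2A_{32}\to1$. For $m>N$, where $h'=1/m^2$, set $\Phi=1/m^2$ and $\Psi=0$. Then $h'=\Phi-\Psi$ on the half-line. Here $\Phi$ decreases from $\beta_3$ to $0$, and $\Psi$ decreases from $\beta_2^2$ to $0$. All the claims about $h$ follow.
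\end{proof}

\subsection{The error of the free convolution formula}\label{sec:error}

Let $f$ be continuous and piecewise smooth on $[0,\infty)$, with $f'$ of bounded variation. Two integrations by parts give the error of the trapezoidal rule as
\begin{equation}\label{eq:trapezoid}
\Err[f]:=\sum_{l\ge0}\Big(\frac{f(l)+f(l+1)}2-\int_l^{l+1}f\Big)=\int_0^\infty\omega\,\dd f'\ ,\qquad
\omega(m):=\tfrac12\{m\}\big(1-\{m\}\big)\ .
\end{equation}
Here $\{m\}$ is the fractional part, so $0\le\omega\le\frac18$. If $f$ has compact support and $f(0)=0$, then $\Err[f]=\sum_{l\ge1}f(l)-\int_0^\infty f$.

A third sum rule comes from the fact that \eqref{eq:SX} and \eqref{eq:freeentropy} compute the same entropy.

\begin{lem}\label{lem:lambda}
For every density matrix $B$, the quantity $\lambda(B):=\frac12\beta_2-\Lambda(B)$ satisfies
\begin{equation}\label{eq:third}
\sum_{l\ge1}\frac{\delta_l(B)}l=\lambda(B)+\Err[h]\ ,\qquad -\tfrac18\beta_3\le\lambda(B)\le\tfrac13\beta_3\ .
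\end{equation}
\end{lem}

\begin{proof}
Substitute $u_B(m)/m=1/m-\beta_2+h(m)$. For an integer $L\ge N$, this and Lemma~\ref{lem:free} give
\begin{equation}
\sum_{l\ge1}\frac{u_B(l)}l=H_L-\beta_2L+\sum_{l=1}^Lh(l)\ ,\qquad S(B)=1+\log L-\beta_2L+\int_0^Lh\ .
\end{equation}
Combining these with \eqref{eq:SX}, we find
\begin{equation}
\sum_{l\ge1}\frac{\delta_l(B)}l=(H_L-\log L-\gamma)-\Lambda(B)+\sum_{l=1}^Lh(l)-\int_0^Lh\ .
\end{equation}
As $L\to\infty$, the bracket vanishes and $h(L)\to\beta_2$, so the last two terms together tend to $\Err[h]+\frac12\beta_2$. This proves the identity.

The left side of the identity is non-negative by Proposition~\ref{prop:key}, and $\Err[h]\le\frac18\beta_3$ by Lemma~\ref{lem:shape}. This is the lower bound on $\lambda(B)$. For the upper bound, Taylor's theorem gives $(1+y)\log(1+y)\ge y+\frac12y^2-\frac16y^3$ for $y\ge-1$. Apply this to $y=D_0(B)-1$, whose first three moments are $0$, $\beta_2$ and $2\beta_3$.
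\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:exact} and \eqref{eq:freeentropy}, the difference $\Delta:=\bar S-\sfree$ is symmetric in $R$ and $B$. So it suffices to bound it with $\beta_3$ in place of $\varepsilon$. Write $u=u_R$ and $T_l=T_l(R)$. All sums below run over $l\ge1$.

Subtracting the two expressions for $S(R)$ from \eqref{eq:exact} and \eqref{eq:freeentropy} respectively, we get
\begin{equation}
\bar S=S(R)-\Lambda(B)-\sum_lT_l\Big(\beta_2-h(l)+\frac{\delta_l(B)}l\Big)\ ,\qquad
\sfree=S(R)-\int_0^\infty u\,(\beta_2-h)\ .
\end{equation}
By the first rule in \eqref{eq:sumrules}, the terms proportional to $\beta_2$ contribute exactly $\frac12\beta_2$ to $\Delta$. Hence
\begin{align}
\Delta&=\lambda(B)+\sum_lT_l\,h(l)-\int_0^\infty uh-\sum_lT_l\,\frac{\delta_l(B)}l\label{eq:Delta1}\\
&=\lambda(B)+\Err[uh]-\sum_l\delta_l(R)\,h(l)-\sum_lT_l\,\frac{\delta_l(B)}l\ .\label{eq:Delta2}
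\end{align}

\emph{Upper bound.} Both sums in \eqref{eq:Delta2} are non-negative by Proposition~\ref{prop:key}. Since $0\le u\le1$ and $u'\le0$, Lemma~\ref{lem:shape} gives the inequality of measures
\begin{equation}
\dd(uh)'=u\,\dd h'+2u'h'\,\dd m+h\,\dd u'\ \le\ (\dd h')_++\beta_3\,m\,\dd u'\ .
\end{equation}
The right side has total mass at most $2\beta_3$, so $\Err[uh]\le\frac14\beta_3$. Together with Lemma~\ref{lem:lambda}, this gives $\Delta\le(\frac13+\frac14)\beta_3=\frac7{12}\beta_3$.

\emph{Lower bound.} We use the positivity of the $\delta_l$ again, along with $T_l\le1$ and $h(l)\le\beta_3l$. The identity \eqref{eq:third} and the second rule in \eqref{eq:sumrules} give
\begin{equation}
\sum_lT_l\,\frac{\delta_l(B)}l\le\lambda(B)+\Err[h]\ ,\qquad
\sum_l\delta_l(R)\,h(l)\le\beta_3\sum_ll\,\delta_l(R)=\beta_3\Big(\Err[mu]+\frac16\Big)\ .
\end{equation}
Therefore $\Delta\ge\Err[F]-\frac16\beta_3$, where $F:=uh-h-\beta_3mu$. By Lemma~\ref{lem:shape},
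\begin{equation}
\dd F'=-(1-u)\,\dd h'+2u'(h'-\beta_3)\,\dd m+(h-\beta_3m)\,\dd u'\ \ge\ -(\dd h')_+-\beta_3\,m\,\dd u'\ .
\end{equation}
So $\Err[F]\ge-\frac14\beta_3$, and $\Delta\ge-(\frac14+\frac16)\beta_3=-\frac5{12}\beta_3$.

\emph{The normalized state.} By \eqref{eq:exact},
\begin{equation}
\hat S-\sfree-\tfrac12\tr R^2\,\tr B^2=\Delta-\lambda(R\otimes B)\ .
\end{equation}
Since $\tr(R\otimes B)^3\le\varepsilon$, Lemma~\ref{lem:lambda} places this between $-(\frac5{12}+\frac13)\varepsilon$ and $(\frac7{12}+\frac18)\varepsilon$. Both ends are at most $\frac34\varepsilon$ in absolute value.
\end{proof}

\subsection{The leading non-planar correction}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
We evaluate the terms of \eqref{eq:Delta1} up to $O_k(\kappa)$, where $\kappa:=\|B\|\beta_3$. Note that $\beta_2\le\|B\|$, and that each of $\beta_4$, $\beta_2\beta_3$ and $\beta_2^3$ is at most $\kappa$.

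First, uniformly for $y\ge-1$,
\begin{equation}
(1+y)\log(1+y)=y+\tfrac12y^2-\tfrac16y^3+\tfrac1{12}y^4-\tfrac1{20}y^5+O(y^6)\ .
\end{equation}
For $y=D_0(B)-1$, the cumulants from Section~\ref{sec:pivots} give $\E y^4=3\beta_2^2+O(\kappa)$, while $\E y^5$ and $\E y^6$ are $O(\kappa)$. Hence
\begin{equation}\label{eq:part1}
\lambda(B)=\tfrac13\beta_3-\tfrac14\beta_2^2+O(\kappa)\ .
\end{equation}

Second, convexity gives $u_B(m)\ge1-\beta_2m$, which is at least $\frac12$ on $[0,k]$ once $\|B\|$ is small. So $M_B^{-1}(m)\le2k$ on this interval, and the factors $f_i$ in \eqref{eq:PhiPsi} are $1+O_k(\|B\|)$. It follows that $h'=\Phi-\Psi=\beta_3-\beta_2^2+O_k(\kappa)$ on $[0,k]$. The second rule in \eqref{eq:sumrules} then gives
\begin{equation}\label{eq:part2}
\sum_lT_l(R)\,h(l)-\int_0^\infty u_Rh=-\tfrac16(\beta_3-\beta_2^2)+O_k(\kappa)\ .
\end{equation}

Third, we show that $\delta_l(B)=O_k(\kappa)$ for $1\le l<k$. We use the notation of Section~\ref{sec:key} with $X=B$, so that $1\le a\le2k$. For small $\|B\|$, all $x_j=ab_j$ are at most $1/(k+2)$. Concavity of $x\mapsto\log(1+tx)$ then gives $P(t)\ge(1+t/(k+2))^{k+2}$, and so $\int(t-1)^2\rho(\dd t)=O_k(1)$. Since $1+p_j(t-1)\ge\frac12$, the definition of $\zeta_j$ and equation \eqref{eq:dj} give
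\begin{equation}
|\zeta_i-\zeta_j|=O_k(|p_i-p_j|)\ ,\qquad |d_i-d_j|\le2|p_i-p_j|\ .
\end{equation}
Average over $i$ with the weights $w_i$ and use \eqref{eq:meanzero}. As $\sum_iw_i\ge\frac12$ and $w_i\le p_i\le2kb_i$, both $\zeta_j$ and $d_j$ are $O_k(b_j+\beta_2)$. With $P(1)\le e^{2k}$, equation \eqref{eq:delta} yields
\begin{equation}
\delta_l(B)=O_k\Big(\sum_jb_j^2(b_j+\beta_2)^2\Big)=O_k(\kappa)\ .
\end{equation}
The last sum in \eqref{eq:Delta1} is thus $O_k(\kappa)$. Adding \eqref{eq:part1} and \eqref{eq:part2} proves \eqref{eq:sharp}.
\end{proof}

\subsection{Sanity checks}\label{sec:checks}

\subsubsection{Page's formula}

Let $R$ and $B$ be flat, with $k\le N$. Then $T_l(R)=1-l/k$ for $l\le k$, $u_R(m)=(1-m/k)_+$ and $\Lambda(R)=H_k-\gamma-\log k$. In particular, Proposition~\ref{prop:key} is an equality for flat spectra. The sum in \eqref{eq:exact} equals $H_k-1-\frac{k-1}{2N}$, so
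\begin{equation}
\hat S=H_{kN}-H_N-\frac{k-1}{2N}\ .
\end{equation}
This is the formula conjectured by Page \cite{page} and proved in \cite{fk}. Lemma~\ref{lem:free} gives $\sfree=\log k-\frac k{2N}$, and therefore
\begin{equation}
\bar S-\sfree=\log N+\gamma+\frac1{2N}-H_N=\frac1{12N^2}+O(N^{-4})
\end{equation}
for every $k\le N$. Here $\varepsilon=N^{-2}$, so this agrees with Theorems~\ref{thm:main} and~\ref{thm:sharp}.

\subsubsection{Two levels}

For a density matrix with two eigenvalues $x_1>x_2>0$, equations \eqref{eq:integrals} and \eqref{eq:profile} give
\begin{equation}
T_1(X)=\frac{x_1x_2\log(x_1/x_2)}{x_1-x_2}\ ,\qquad u_X(1)=\sqrt{x_1x_2}\ .
\end{equation}
Proposition~\ref{prop:key} then says that the logarithmic mean is at least the geometric mean.

\section{Takeaway: Planarity needs only one large system}

In the generalized Page model, the planar limit can be trusted far outside the regime in which it is usually derived. The two systems need not have comparable sizes, the spectra need not converge, and one of the systems can be a single qubit. The free convolution formula gives the replica entropy to within $e^{-2S_3}$, where $S_3$ is the larger of the two third R\'enyi entropies. The exact answer is no harder to interpret than the planar one. It is the expected minimum of two fluctuating entropies, up to explicit bounded terms.

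We leave three questions open. The correction $\bar S-\sfree$ is positive for flat spectra and in the regime of Theorem~\ref{thm:sharp}, but we have not proved that it is always positive. Our argument uses complex Gaussians through Lemma~\ref{lem:gsc}, so it does not cover the real ensemble. It also uses the product form $R\otimes B$, whereas the areas of two extremal surfaces in a general holographic state can be correlated.

\appendix

\section{Proof of the pivot distribution}\label{app:gsc}

We prove Lemma~\ref{lem:gsc}. By rescaling $X$ we may take $t=1$. Both sides vanish for $l\ge n$, so let $d:=l+1\le n$. Let $v,v_1,\dots,v_n$ be independent standard complex Gaussian vectors in $\mathbb C^d$, and put $A=\sum_ix_iv_iv_i^*$. This matrix is distributed as the Gram matrix of $\sqrt Xg_0,\dots,\sqrt Xg_l$, so $1/(A^{-1})_{dd}$ is distributed as $D_l$. By the unitary invariance of $A$, the variable $v^*A^{-1}v$ is distributed as $\theta_{l+1}/D_l$. We must therefore show that
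\begin{equation}\label{eq:goal}
\Prob(A-vv^*\ge0)=\Prob(K_1\ge d)\ .
\end{equation}

For $\tau>0$ and arbitrary $d\ge1$ and $n\ge0$, let
\begin{equation}
F_d(x_1,\dots,x_n):=\Prob(\tau+A-vv^*>0)\ ,\qquad F_0:=1\ .
\end{equation}
We claim that $F_d=\Prob(Z+K_1\ge d)$, where $Z$ is an independent Poisson variable of mean $\tau$. Letting $\tau\downarrow0$ then gives \eqref{eq:goal}. For $n=0$, the claim is the standard identity $\Prob(\theta_d<\tau)=\Prob(Z\ge d)$. By induction on $n$, it remains to prove the recursion
\begin{equation}\label{eq:recursion}
F_d(x_1,\dots,x_{n-1},x)=\frac{F_d(x_1,\dots,x_{n-1})+x\,F_{d-1}(x_1,\dots,x_{n-1})}{1+x}\ .
\end{equation}

Condition on $A'=\tau+\sum_{i<n}x_iv_iv_i^*$. The matrix $A'+xv_nv_n^*-vv^*$ has at most one non-positive eigenvalue, so it is positive definite exactly when its determinant is positive. Let $V=(v_n,v)$ and $\Omega=V^*A'^{-1}V$. The law of this $2\times2$ matrix is invariant under unitary conjugation. Its eigenvalues $\omega_1>\omega_2\ge0$ are almost surely distinct and different from $1$. Given these eigenvalues, $\Omega_{11}=\xi\omega_1+(1-\xi)\omega_2$ with $\xi$ uniform on $[0,1]$. The determinant divided by $\det A'$ is
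\begin{equation}
1+x\Omega_{11}-\Omega_{22}-x\det\Omega=\xi(1+x\omega_1)(1-\omega_2)+(1-\xi)(1+x\omega_2)(1-\omega_1)\ .
\end{equation}
It is positive with conditional probability $1$ if $\omega_1<1$, with probability $0$ if $\omega_2>1$, and with probability
\begin{equation}
\frac{(1+x\omega_1)(1-\omega_2)}{(1+x)(\omega_1-\omega_2)}\qquad\text{if }\omega_2<1<\omega_1\ .
\end{equation}
In each case, $(1+x)$ times the probability is affine in $x$. Hence so is $(1+x)F_d$, and it remains to identify its two coefficients. At $x=0$, the function $F_d$ equals $F_d(x_1,\dots,x_{n-1})$. As $x\uparrow\infty$, the event increases to the event that $A'-vv^*$ is positive definite on $v_n^\perp$. By unitary invariance this has probability $F_{d-1}(x_1,\dots,x_{n-1})$. This proves \eqref{eq:recursion}.\qed

\section{Black holes with infinitely many levels}\label{app:infinite}

Theorems~\ref{thm:exact}, \ref{thm:main} and~\ref{thm:sharp} remain true when $R$ has finite rank and $B$ has infinitely many positive eigenvalues. To see this, let $B_N$ be the normalized truncation of $B$ to its $N$ largest eigenvalues, and let $N\to\infty$.

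The $k\times k$ matrices \eqref{eq:model} built from $B_N$ converge almost surely to $\tilde R$. Their norms are bounded by $\tr\tilde R/\|B\|$, which has finite moments of all orders. So $\E\tr\tilde R^s$, $\bar S$ and $\hat S$ are the limits of their truncated versions. The Gram matrices defining $D_l(B_N)$ converge almost surely to a positive definite limit, and $D_l(B_N)\le\|\sqrt Bg_l\|^2/\|B\|$. So the moments of the pivots converge, as do $\Lambda(B_N)$ and $\Lambda(R\otimes B_N)$. The sums in Theorem~\ref{thm:exact} have at most $k$ terms.

On the planar side, the $n$-th moment of the measure $\sigma$ in Lemma~\ref{lem:free} is the non-crossing part of \eqref{eq:wick}. It converges as $N\to\infty$, and it is at most $4^n$. These measures therefore converge weakly on $[0,4]$, and $\sfree$ converges. Since none of our constants depends on $N$, the three theorems pass to the limit.

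\end{document}
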